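\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ber}{\mathrm{Ber}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\title{Lower Bounds on the Relative Error of\\ Nuclear Norm Regularized Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the relative error bounds of Zhang, Yang, Jin and Zhou for nuclear norm regularized matrix completion can be improved. When a fraction $p$ of an $n\times n$ matrix $A$ is observed, their sharper bound recovers the best rank-$r$ approximation $A_r$ with error about $\sqrt{r/p}\,\|A-A_r\|_F$. We construct matrices, fixed before sampling, with bounded standard coherence, equal top singular values and a flat residual, and we observe $nr\log^3 n$ entries. With their regularization parameter the relative error is at least $p^{-1/2}$ up to logarithms, which can be $n^{1/2-\eta}$ for any $\eta>0$. The same holds for the minimizer of the Cand\`es--Plan program, even under independent bounded noise. For polynomially large $r\le\sqrt n$, a relative error of $r^{1/2-\eta}$ can persist for \emph{every} value of the parameter. We also show that the upper bound needs neither flatness nor joint incoherence. For rank one and near-minimal sample size, the optimal high-probability factor is $\sqrt n$ up to logarithms.
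\end{abstract}

\section{Introduction}
In matrix completion we see a few entries of an unknown matrix and try to estimate the rest. Data matrices are rarely of low rank exactly, so a useful guarantee should degrade in proportion to the distance from low rank.

Let $A\in\R^{n\times n}$ be fixed, let $A_r$ be its best rank-$r$ approximation, and put $\eps=\|A-A_r\|_F$. We observe $A$ on a collection $\Omega$ of $pn^2$ indices, drawn uniformly with replacement. Write $\|X\|_\Omega^2=\sum_{(i,j)\in\Omega}X_{ij}^2$, counting repetitions. The two standard convex estimators are
\begin{equation}\label{eq:reg}
B_*\in\arg\min_B\ \tfrac12\|B-A\|_\Omega^2+\lambda\|B\|_*
\end{equation}
and
\begin{equation}\label{eq:con}
\widehat B\in\arg\min\{\|B\|_*:\ \|B-A\|_\Omega\le\delta\}.
\end{equation}
Zhang, Yang, Jin and Zhou \cite{ZYJZ} proved the first relative bounds for \eqref{eq:reg}. Up to logarithms, they bound $\|B_*-A_r\|_F/\eps$ by $\sqrt r/p$ in general. When the residual $A-A_r$ is flat, they obtain $\sqrt{r/p}$ with
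\begin{equation}\label{eq:lam}
\lambda=2p\eps\sqrt{\frac{2}{3r\log(2n)}}.
\end{equation}
They ask whether the first bound is tight, and note that the known lower bounds say nothing about a fixed matrix observed without noise.

Near the minimal sample size, even the second bound is about $\sqrt n$. One might blame the analysis, since a residual fixed in advance cannot be aligned with the sampling pattern. We show that the estimator can produce such an alignment by itself. Our results are as follows.
\begin{itemize}
\item Under standard incoherence, with the parameter \eqref{eq:lam}, the relative error can be $p^{-1/2}$ up to logarithms, with probability tending to one. The same is true of \eqref{eq:con} when $\delta$ is the exact noise level.
\item Tuning cannot make the relative error small. There is a matrix on which all $\lambda>0$ simultaneously give relative error at least $\min(r,n/r)^{1/2-\eta}$.
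\item The general bound $\sqrt r/p$ is not tight. The factor $\sqrt{r/p}\,\log n$ holds for every residual, under standard incoherence alone. A rank-one example matches it, up to logarithms, at near-minimal sample size.
\end{itemize}

\paragraph{Notations} We write $\|X\|$ for the spectral norm and $\|X\|_\infty$ for the largest absolute entry. The operator $\cP_\Theta$ sets the entries outside $\Theta$ to zero, so $\|\cP_\Omega X\|_F\le\|X\|_\Omega$. We write $\Theta\sim\Ber(q)$ if $\Theta$ contains each index independently with probability $q$. For matrices $U,V$ with orthonormal columns, the tangent space $T$ is defined by $\cP_{T^\perp}X=(I-UU^\top)X(I-VV^\top)$ and $\cP_T=I-\cP_{T^\perp}$. Throughout, $n$ is sufficiently large.

\section{Related Work}
We review the results closest to ours.

\subsection{Low-rank Matrix Completion}
Let $U,V$ hold the top $r$ singular vectors of $A$. The standard and joint coherence are
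\[
\mu_0=\frac nr\max_i\max\big(\|U^\top\e_i\|^2,\|V^\top\e_i\|^2\big),\qquad \mu_1=\frac{n}{\sqrt r}\|UV^\top\|_\infty .
\]
Cand\`es and Recht \cite{CR} proved exact recovery by nuclear norm minimization. With the golfing scheme of Gross \cite{Gross}, Recht \cite{Recht} reduced the sample size to $O(\max(\mu_0,\mu_1^2)nr\log^2n)$, which is the condition assumed in \cite{ZYJZ}. Chen \cite{Chen} removed $\mu_1$. Recently Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} reached the optimal order $\mu_0nr\log n$. Our dual certificates use the golfing scheme together with Chen's idea of tracking row and column norms.

\subsection{Full-rank Matrix Completion}
For $\delta\ge\|A-A_r\|_\Omega$, Cand\`es and Plan \cite{CP} bound the error of \eqref{eq:con} by $O(\sqrt{n/p}\,\delta)$. At the typical noise level $\delta\approx\sqrt p\,\eps$ this is $O(\sqrt n\,\eps)$. Kelner et al.\ \cite{Kelner} obtain error $r^{3/2+o(1)}\eps$ by a different algorithm, from $nr^{2+o(1)}$ entries up to logarithms. Chen et al.\ \cite{CCFMY} prove near-optimal bounds for \eqref{eq:reg} under i.i.d.\ sub-Gaussian noise. They take $\lambda$ of the order of the spectral norm of the sampled noise, and their sample size is at least quadratic in $r$.

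The minimax lower bounds of \cite{KLT,NW} measure the statistical cost of random noise. They do not show that an estimator amplifies a residual. The closest work to ours is that of Krahmer and St\"oger \cite[Theorem 3.5]{KS}. For noise chosen \emph{after} $\Omega$, they find a \emph{feasible point} of \eqref{eq:con} that has no larger nuclear norm than the target and lies at distance of order $\sqrt r\,\delta/p$ from it. They note that such points need not be minimizers, and leave the behavior of the minimizer open. Our bounds hold for all minimizers, and the matrix is chosen before $\Omega$.

\section{Our Results}
We state the bounds and then compare them with earlier ones.

\subsection{Theoretical Guarantees}
\subsubsection{A General Lower Bound}
In the next theorem $t$ is the oversampling ratio, which one should think of as a power of $\log n$. The parameter $\rho$ controls how widely the residual is spread.

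\begin{thm}\label{thm:main}
For every $\gamma\in(0,1/2)$ there is an integer $C$ such that the following holds for all large $n$. Let $n,r,\rho,t$ be powers of two with
\begin{equation}\label{eq:range}
t\ge\log n,\qquad t^C\le n^\gamma\le\rho\le r/t^C,\qquad r\le n^{1-\gamma},
\end{equation}
and let $|\Omega|=nrt$, so that $p=rt/n$. There is a matrix $A\in\R^{n\times n}$ with singular values $\sigma_1=\dots=\sigma_r>\sigma_{r+1}>0$ and
\[
\mu_0\le2,\qquad \mu_1\le\sqrt{r/\rho},\qquad n\|A-A_r\|_\infty\le (r/\rho)\,\eps,
\]
for which the following statements hold together with probability at least $1-1/t$. Put $\lambda_0=t^{-C}p\eps/\sqrt\rho$.
\begin{enumerate}
\item[(a)] For all $0<\lambda\le\lambda_0$, every solution of \eqref{eq:reg} has $\|B_*-A_r\|_F\ge t^{-C}\eps/\sqrt p$.
\item[(b)] For all $\lambda>0$, every solution of \eqref{eq:reg} has $\|B_*-A_r\|_F\ge\min\big(\lambda\sqrt r/(6p),\,n\eps\big)$.
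\item[(c)] For all $0\le\delta\le\frac14\lambda_0\sqrt{r/p}$, every solution of \eqref{eq:con} has $\|\widehat B-A_r\|_F\ge t^{-C}\eps/\sqrt p$.
\end{enumerate}
\end{thm}

The residual is a multiple of a sign matrix on one rectangular block. The proof also covers independent uniformly random signs, with $A_r$ replaced by the rank-$r$ signal and $\eps$ by the Frobenius norm of the noise. So (a)--(c) also hold for independent, bounded, centered noise with unequal variances.

For the two corollaries, fix $\beta\in(0,1)$ and take powers of two $n$, $r=\Theta(n^\beta)$ and $t=\Theta(\log^3n)$. The sample size $nrt$ is then more than enough to complete $A_r$ exactly from its own entries. We first choose $\gamma=\frac12\min(\beta,1-\beta)$ and $\rho=r/t^{4C}$, so that $\lambda_0=t^Cp\eps/\sqrt r$.

\begin{cor}\label{cor:small}
There is a matrix $A$ with $\mu_0\le2$, and with $\mu_1$ and $n\|A-A_r\|_\infty/\eps$ at most $\log^{O(1)}n$, such that with probability $1-o(1)$,
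\[
\min\big(\|B_*-A_r\|_F,\ \|\widehat B-A_r\|_F\big)\ \ge\ \frac{\sqrt{n/r}}{\log^{O(1)}n}\,\eps
\]
for all $0<\lambda\le p\eps/\sqrt r$ and all $0\le\delta\le2\sqrt p\,\eps$.
\end{cor}
These ranges contain the parameter \eqref{eq:lam}. With probability $1-o(1)$ they also contain the exact noise level $\delta=\|A-A_r\|_\Omega$, whose square is a multiple of a binomial variable and concentrates at $p\eps^2$.

Next we choose $\gamma=\eta\min(\beta,1-\beta)$ and $\rho=\Theta(n^\gamma)$, and use (a) below $\lambda_0$ and (b) above it.

\begin{cor}\label{cor:all}
For every $\eta\in(0,1/2)$ there is a matrix $A$ with $\mu_0\le2$ such that with probability $1-o(1)$,
\[
\inf_{\lambda>0}\|B_*-A_r\|_F\ \ge\ \min(r,n/r)^{1/2-\eta}\,\eps .
\]
\end{cor}
The infimum is taken after $\Omega$ is drawn. The bound therefore applies to any rule for selecting $\lambda$ in \eqref{eq:reg}, including the cross validation suggested in \cite{ZYJZ}.

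\subsubsection{Bounds for Arbitrary Residuals}
The next theorem gives an upper bound on a class that contains the matrices of both corollaries.

\begin{thm}\label{thm:upper}
There is an absolute constant $c_1$ with the following property. Let $A$ have rank at least $r$, and let $c_1\mu_0nr\log^2n\le|\Omega|\le n^2$. With probability at least $1-n^{-10}$, for all $\lambda>0$,
\[
\|B_*-A_r\|_F\le\frac{c_1\log n}{\sqrt p}\Big(\frac{p\eps^2}{\lambda}+\frac{r\lambda}{p}\Big).
\]
In particular, if $\eps>0$, then $\lambda=p\eps/\sqrt r$ gives relative error $O(\sqrt{r/p}\,\log n)$.
\end{thm}

At this confidence level a single large entry is already costly.

\begin{thm}\label{thm:spike}
Let $r=1$ and $n\log^2n\le|\Omega|\le n^{3/2}$. There is a matrix $A$ with $\mu_0,\mu_1\le2$ and $\eps>0$ such that with probability at least $1/n$,
\[
\inf_{\lambda>0}\|B_*-A_1\|_F\ge\Big(\frac{n^{3/2}}{96|\Omega|}-3\Big)\eps .
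\]
\end{thm}

\subsection{Comparisons}
We ignore logarithmic factors in this subsection.

Theorem~\ref{thm:upper} improves the general bound \cite[Corollary 2]{ZYJZ} by a factor $p^{-1/2}$, so that bound is not tight. For $r=1$ and $|\Omega|=\Theta(n\log^3n)$, the relative error drops from $n$ to $\sqrt n$. By Theorem~\ref{thm:spike}, whose matrix then meets all hypotheses of that corollary, $\sqrt n$ is optimal at confidence $1-n^{-10}$.

The bound $\sqrt{r/p}$ of \cite[Corollary 4]{ZYJZ} and Theorem~\ref{thm:upper} has two factors, and our results account for each of them under standard incoherence. Since $\beta$ may be arbitrarily small, Corollary~\ref{cor:small} rules out every bound $r^ap^{-b}$ with $b<1/2$ for the parameter \eqref{eq:lam}, however large $a$ is. Corollary~\ref{cor:all} rules out every bound $r^a$ with $a<1/2$, however $\lambda$ is chosen. The residuals in both corollaries meet the flatness condition of \cite{ZYJZ}, which asks that $|\Omega|$ exceed $(n\|A-A_r\|_\infty/\eps)^2$ by a logarithmic factor.

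In the same way, Corollary~\ref{cor:small} shows that the exponent of $n$ in the Cand\`es--Plan bound $\sqrt n\,\eps$ cannot be lowered, even at the price of a polynomial in $r$. Unlike the instability in \cite{KS}, this concerns the minimizer and needs no adversary who knows $\Omega$.

Theorem~\ref{thm:main} has two limitations. The rank must be at least a small power of $n$. Also, its matrices have $\mu_1^2>t$. They meet the sampling condition of \cite{Chen} and of Theorem~\ref{thm:upper}, but not the additional requirement on $\mu_1$ in \cite{ZYJZ}. In Corollary~\ref{cor:small} that requirement is missed by a polylogarithmic factor.

\section{Analysis}
In the proof of Theorem~\ref{thm:main}, constants in $O(\cdot)$ may depend on $\gamma$.

\subsection{Sketch of the Proof}
We arrange rows and columns in a chain of layers of rapidly growing size. Low-rank blocks join consecutive layers, and the residual joins the last two. Each sampled block, once centered, is nearly a multiple of an isometry. As a result, many different ways of fitting the residual have almost the same nuclear norm. We break the tie by giving extra weight to a few rows in the first layer. We then build a dual certificate that ignores this extra weight, and an interpolant that exploits it. The interpolant beats the value promised by the certificate, and any matrix that does so must be far from $A_r$.

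\subsubsection{The Matrix}
Set $\ell=\lceil1/\gamma\rceil$, $C=10\cdot20^{\ell+2}$, and
\[
\tau_j=t^{20^{j+1}}\ \ (-1\le j\le\ell+1),\qquad n_j=\rho\tau_j/p\ \ (0\le j\le\ell+1),\qquad k=\rho\tau_{\ell+1}.
\]
Then $t^C=\tau_{\ell+1}^{10}$. By \eqref{eq:range}, each of $\rho$, $r/\rho$ and $1/p$ is at least $\tau_{\ell+1}^9$. Moreover $\rho^\ell\ge n$, $4k\le n_0$ and $\sum_jn_j\le n/2$.

Choose disjoint \emph{layers} $L_0,\dots,L_{\ell+1}$ with $|L_j|=n_j$. Even layers lie among the first $n/2$ rows, and odd layers among the first $n/2$ columns. A matrix indexed by $L_{j-1}\times L_j$ is regarded as an $n/2\times n/2$ matrix by padding with zeros, after transposing if $j$ is even. Any matrix supported on the layers has rank at most $2n_\ell$, because the side not containing $L_{\ell+1}$ has at most that many indices.

Identify $L_j$ with $[n_j/\rho]\times[\rho]$. Let $\ba_j,\bb_j\in\R^{n_j/\rho}$ be the unit vectors in the directions $(1,1,\dots,1)$ and $(1,-1,\dots,1,-1)$. Let $Q$ be a $\rho\times\rho$ orthogonal matrix with entries $\pm\rho^{-1/2}$. For $1\le j\le\ell$ define, on $L_{j-1}\times L_j$,
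\begin{equation}\label{eq:F}
F_j=(\ba_{j-1}\otimes I_\rho)(\bb_j\otimes Q)^\top=\sqrt{\frac{\rho}{n_{j-1}n_j}}\ \Sigma_j ,
\end{equation}
where $\Sigma_j$ is a sign matrix. Since $\ba_j\perp\bb_j$, the factors in \eqref{eq:F} give $F:=\sum_{j=1}^\ell F_j=U_0V^\top$. Here $U_0$ and $V$ have $\ell\rho$ orthonormal columns, each supported on one layer.

Now double the first $k/\rho$ entries of $\ba_0$ and set the next $3k/\rho$ to zero. This keeps its norm, and it turns $U_0$ into a matrix $U$ with orthonormal columns. We call the $k$ doubled rows the \emph{roots}. Put $E=UV^\top$ and let $T$ be the tangent space of $U,V$. We have
\begin{equation}\label{eq:EF}
\|E-F\|_F^2=\|U-U_0\|_F^2=4k\rho/n_0=4kp/\tau_0 .
\end{equation}

For the residual, take $n_\ell/2$ rows of a Hadamard matrix of order $n_{\ell+1}$, and assign each to one pair of indices $(2i-1,i'),(2i,i')$ of $L_\ell$. This gives a sign matrix $\Sigma_{\ell+1}$ on $L_\ell\times L_{\ell+1}$ with
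\begin{equation}\label{eq:Sig}
\|\Sigma_{\ell+1}\|\le3\sqrt{n_{\ell+1}} .
\end{equation}
Define
\[
N=\frac{k}{n_\ell\sqrt{pn_{\ell+1}}}\,\Sigma_{\ell+1},\qquad \eps=\|N\|_F=\frac{k}{\sqrt{\rho\tau_\ell}}\le n .
\]
The pairing makes $N\in T^\perp$. We use this only to identify $A_r$. Everything else uses only \eqref{eq:Sig}, which random signs satisfy with probability at least $1-n^{-10}$ by the matrix Chernoff inequality below.

Finally, let $r'=r-\ell\rho\ge r/2$. Let $Q'$ be an $r'\times r'$ orthogonal matrix with $\|Q'\|_\infty\le\sqrt{2/r'}$, such as the discrete cosine transform. Let $\ba$ be the constant unit vector of length $n/(2r)$, and pad $E'=\ba\ba^\top\otimes Q'$ with zeros to size $n/2\times n/2$. With $\sigma=n^3$, our matrix is
\[
A=\begin{pmatrix}\sigma E+N&0\\0&\sigma E'\end{pmatrix},\qquad\text{so that}\qquad A_r=\begin{pmatrix}\sigma E&0\\0&\sigma E'\end{pmatrix}.
\]
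The squared row norms of the singular vector matrices are at most $4\rho/n_0\le r/n$ in the first block and $2r/n$ in the second. Also $\|E\|_\infty\le2\sqrt\rho/n_0$, $\|E'\|_\infty\le4\sqrt r/n$ and $\|N\|_\infty\le\eps/n_0$. Since $n/n_0=(r/\rho)(t/\tau_0)$, the three deterministic bounds in Theorem~\ref{thm:main} follow. The flatness condition of \cite{ZYJZ} holds because $pn_0^2\ge\rho\ge n^\gamma$.

\subsubsection{Two Estimates of the Optimal Value}
For $x\in[0,1/4]^\ell$ let $f_0=1$, $f_j=1-x_j/f_{j-1}$ and $\phi(x)=\sqrt{f_\ell}$. All $f_j$ lie in $[1/2,1]$. Completing squares gives, for all real $\alpha_0,\dots,\alpha_{\ell+1}$,
\begin{equation}\label{eq:squares}
\begin{split}
&\sum_{j=0}^{\ell+1}\alpha_j^2-2\sum_{j=1}^{\ell}\sqrt{x_j}\,\alpha_{j-1}\alpha_j-2\phi(x)\alpha_\ell\alpha_{\ell+1}\\
&\qquad=\sum_{j=1}^{\ell}f_{j-1}\Big(\alpha_{j-1}-\frac{\sqrt{x_j}}{f_{j-1}}\alpha_j\Big)^2+\big(\phi(x)\alpha_\ell-\alpha_{\ell+1}\big)^2 .
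\end{split}
\end{equation}
By the chain rule, $-\partial_j\phi=(2\phi f_{j-1})^{-1}\prod_{i=j+1}^\ell x_i/f_{i-1}^2$. Hence
\begin{equation}\label{eq:deriv}
\frac12\prod_{i=j+1}^{\ell}x_i\le-\partial_j\phi(x)\le4^\ell\prod_{i=j+1}^{\ell}x_i .
\end{equation}
From now on $x_j=1/\tau_{j-1}$ for $1\le j\le\ell+1$, and
\[
x=(x_1,\dots,x_\ell),\qquad x^*=(4x_1,x_2,\dots,x_\ell),\qquad \omega=x_1\cdots x_\ell\ge\tau_{\ell-1}^{-2}.
\]
By \eqref{eq:deriv},
\begin{equation}\label{eq:gap}
\phi(x)-\phi(x^*)\ge\tfrac32\,\omega .
\end{equation}
The following two theorems concern the first diagonal block.

\begin{thm}\label{thm:dual}
With probability $1-o(1/t)$ there are a matrix $G$ supported on $\Omega$ and a subgradient $\bar G\in\partial\|E\|_*$ such that
\[
\|G-\bar G\|_F\le\sqrt{kp},\qquad\|G\|_F^2\le4n_\ell,\qquad\langle G,N\rangle\ge k\big(\phi(x)-\omega/4\big).
\]
\end{thm}

\begin{thm}\label{thm:primal}
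With probability $1-o(1/t)$ there is a matrix $\widetilde B$ that agrees with $\sigma E+N$ on $\Omega$ and satisfies
\[
\|\widetilde B\|_*\le\|\sigma E\|_*+k\big(\phi(x^*)+\omega/4\big).
\]
\end{thm}

\subsection{Properties of the Sampling}
We first pass to independent inclusion. Extend $\Omega$ to an infinite i.i.d.\ sequence. For $0<\eta\le1/2$, let $\Omega^\pm$ be the set of indices in an initial segment whose length is an independent Poisson variable of mean $(1\pm\eta)|\Omega|$. Then
\begin{equation}\label{eq:sandwich}
\Omega^\pm\sim\Ber(q^\pm),\qquad q^\pm=1-e^{-(1\pm\eta)p},\qquad \Pr\big[\Omega^-\subseteq\Omega\subseteq\Omega^+\big]\ge1-2e^{-\eta^2|\Omega|/3},
\end{equation}
where the inclusions ignore repetitions. For Theorems~\ref{thm:dual} and \ref{thm:primal} we take $\eta=1/\tau_{\ell+1}$. Then $q^\pm=(1+O(1/\tau_{\ell+1}))p$, and the inclusions fail with probability at most $2e^{-n}$. It suffices to prove the first theorem for $\Omega^-$ and the second for $\Omega^+$.

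We use two inequalities for independent random matrices of dimensions at most $n$ \cite{Tropp}.
\begin{itemize}
\item \emph{Bernstein.} If $\Ex X_i=0$, $\|X_i\|\le L$, and both $\|\sum\Ex X_iX_i^\top\|$ and $\|\sum\Ex X_i^\top X_i\|$ are at most $v$, then $\|\sum X_i\|=O(\sqrt{v\log n}+L\log n)$ with probability at least $1-n^{-25}$.
\item \emph{Chernoff.} If $0\preceq X_i\preceq LI$ and $\sum\Ex X_i\preceq I$, then $\Pr[\|\sum X_i\|\ge1+\theta]\le ne^{-\theta^2/(3L)}$ for $0\le\theta\le1$.
\end{itemize}

In the rest of this subsection, $T$ is any tangent space in $\R^{a\times b}$ with $a,b\le n$. Its matrices $U,V$ may have different numbers of columns, and their rows have squared norm at most $\nu\le1$. Let $[X]$ be the least $z$ such that $\|X\|_\infty\le\nu z$ and all rows and columns of $X$ have norm at most $\sqrt\nu z$. The next lemma is a variant of the estimates in \cite{Chen}.

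\begin{lemma}\label{lem:step}
Let $\kappa(q)=c_0\sqrt{\nu\log n/q}$ for a large absolute constant $c_0$, and suppose $\kappa(q)\le1/2$. Fix a matrix $X$ and a sign matrix $\Sigma$. Let $\Theta\sim\Ber(q)$ and $W=q^{-1}\cP_\Theta X-X$. With probability at least $1-n^{-20}$,
\[
\max\big(\|W\|,\ [\cP_TW],\ a^{-1/2}|\langle W,\Sigma\rangle|\big)\le\kappa(q)[X].
\]
\end{lemma}
\begin{proof}
Assume $[X]=1$. Apply Bernstein's inequality to $W$ with $(L,v)=(\nu/q,\nu/q)$, to every row of $WV$ and column of $U^\top W$ with $(\nu^{3/2}/q,\nu^2/q)$, and to $\langle W,\Sigma\rangle$ with $(\nu/q,a\nu/q)$. For some $z=O(\sqrt{\nu\log n/q})$, their norms are at most $z$, $\sqrt\nu z$ and $\sqrt a z$ respectively. Each of the three terms of
\[
\cP_TW=UU^\top W+WVV^\top-UU^\top WVV^\top
\]
then has entries at most $\nu z$, and row and column norms at most $\sqrt\nu z$.
\end{proof}

The golfing scheme iterates this lemma. Let $K=\lceil10\log n\rceil$, and take independent $\Theta_s\sim\Ber(q_s)$ for $0\le s\le K$, with $\kappa(q_s)\le1/2$ and $\sum_sq_s\le q^-$. Their union can be coupled to lie in $\Omega^-$. Starting from $X_0$ with $[X_0]\le1$, put
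\[
W_s=q_s^{-1}\cP_{\Theta_s}X_s-X_s,\qquad X_{s+1}=-\cP_TW_s .
\]
The output is the following matrix, which is supported on $\Omega^-$:
\begin{equation}\label{eq:golf}
\sum_{s=0}^K(X_s+W_s)=X_0+\sum_{s=0}^K\cP_{T^\perp}W_s-X_{K+1}.
\end{equation}
Since $X_s$ is independent of $\Theta_s$, the lemma holds at every step with probability at least $1-n^{-19}$. In that case
\begin{equation}\label{eq:decay}
[X_s]\le2^{1-s}\kappa(q_0)\quad(s\ge1),\qquad\|X_{K+1}\|_F\le n^{-6}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dual}}
For $1\le j\le\ell+1$ let $\theta_j=\tau_{j-2}^{-3}$. Since $\prod_{i<j}x_i\ge\tau_{j-2}^{-2}$, we have
\begin{equation}\label{eq:theta}
\theta_j\le t^{-1}\prod_{i<j}x_i .
\end{equation}
Define $F_{\ell+1}$ from $\Sigma_{\ell+1}$ by the last expression in \eqref{eq:F}.

\subsubsection{A Certificate for One Block}
Fix $1\le j\le\ell+1$ and work on $L_{j-1}\times L_j$, with $a=n_{j-1}$ and $b=n_j$. Let $T_j$ be the tangent space defined by those columns of $U_0$ and $V$ that are supported on these two layers. We may take $\nu=2\rho/a=2px_j$, and then $[F_j]\le1$. Run the golfing scheme from $X_0=F_j$, with $q_0=(1-\theta_j)q^-$ and $q_s=\theta_jq^-/K$ for $s\ge1$. Call the output $G_j$. As $x_j=\tau_{j-2}^{-20}$ and $\log n\le\tau_{j-2}$,
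\[
\kappa(q_0)=O\big(\sqrt{x_j\log n}\big)=O(\theta_j),\qquad\kappa(q_1)=O\big(\sqrt{x_j/\theta_j}\,\log n\big)=O\big(\tau_{j-2}^{-7}\big).
\]
Thus the scheme applies, and $\sum_{s\ge1}\|W_s\|\le2\kappa(q_0)\kappa(q_1)=O(\theta_j\sqrt{x_j})$.

For $W_0$ we need the sharp constant. Write $W_0=\sqrt{(1-q_0)\rho/(q_0a)}\,S$, where $S$ has independent centered entries of variance $1/b$. A column of $S$ with at most $2q_0a$ sampled entries has squared norm at most $3a/b$. Since $q_0a\ge\rho$, all columns are of this kind except with probability $ne^{-\rho/3}$. Apply Chernoff's inequality to the outer products of the columns, each replaced by zero if its column is not of this kind. Since $\theta_j^2b/a\ge\log^2n$, we get $\|S\|^2\le1+\theta_j$ with probability at least $1-n^{-20}$. Hence $\|W_0\|\le(1+O(\theta_j))\sqrt{x_j}$.

Let $Y_j=\sum_s\cP_{T_j^\perp}W_s$ for $j\le\ell$. For $j=\ell+1$, let $Y_j$ be this sum plus $\cP_{T_j^\perp}F_j$. By \eqref{eq:Sig}, $\|F_{\ell+1}\|\le3\sqrt{px_{\ell+1}}\le\theta_{\ell+1}\sqrt{x_{\ell+1}}$. So, for a constant $c>0$ and every $j$,
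\begin{equation}\label{eq:Yj}
Y_j\in T_j^\perp,\qquad\|Y_j\|^2\le x_j':=(1+c\theta_j)x_j .
\end{equation}
The matrix $\cP_{T_{\ell+1}}F_{\ell+1}$ is a one-sided projection of $F_{\ell+1}$ onto $\rho$ dimensions. Therefore \eqref{eq:golf} and \eqref{eq:decay} give
\begin{equation}\label{eq:Gj}
\|G_j-F_j-Y_j\|_F\le n^{-6}\quad(j\le\ell),\qquad\|G_{\ell+1}-Y_{\ell+1}\|_F\le3\sqrt{\rho px_{\ell+1}}+n^{-6}.
\end{equation}

For $j=\ell+1$ we also need an inner product. We have $\langle X_0,\Sigma_j\rangle=\sqrt{\rho ab}$, and Lemma~\ref{lem:step} gives $\sum_s|\langle W_s,\Sigma_j\rangle|\le\sqrt a$. Since $\|X_s\|_F\le\sqrt{2\rho}\,[X_s]$, we also have $\sum_{s\ge1}|\langle X_s,\Sigma_j\rangle|\le2\kappa(q_0)\sqrt{2\rho ab}$. Thus $\langle G_j,\Sigma_j\rangle=(1+O(\theta_j))\sqrt{\rho ab}$, that is,
\begin{equation}\label{eq:GN}
\langle G_{\ell+1},N\rangle=\big(1+O(\theta_{\ell+1})\big)\,k\sqrt{x_{\ell+1}} .
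\end{equation}

\subsubsection{Assembling the Blocks}
Let $x'=(x_1',\dots,x_\ell')$ and $g=\phi(x')/\sqrt{x'_{\ell+1}}$. Define
\[
G=\sum_{j=1}^\ell G_j+gG_{\ell+1},\qquad Y=\sum_{j=1}^\ell Y_j+gY_{\ell+1},\qquad\bar G=E+\cP_{T^\perp}Y .
\]
Take vectors $y$ and $z$ indexed by rows and columns, and let $\alpha_j$ be the norm of the part of $(y,z)$ on $L_j$. By \eqref{eq:Yj} and \eqref{eq:squares},
\[
2y^\top Yz\le2\sum_{j=1}^\ell\sqrt{x_j'}\,\alpha_{j-1}\alpha_j+2\phi(x')\alpha_\ell\alpha_{\ell+1}\le\|y\|^2+\|z\|^2 .
\]
So $\|Y\|\le1$, and $\bar G\in\partial\|E\|_*$.

Since $U_0^\top Y=0$ and $YV=0$, we have $\cP_TY=U(U-U_0)^\top Y$. By \eqref{eq:EF} and \eqref{eq:Gj},
\[
\|G-\bar G\|_F\le\|G-F-Y\|_F+\|F-E\|_F+\|\cP_TY\|_F\le3\sqrt{\rho p}+n^{-5}+4\sqrt{kp/\tau_0}\le\sqrt{kp}.
\]
As $\|\bar G\|\le1$ and $\bar G$ has rank at most $2n_\ell$, this also gives $\|G\|_F^2\le4n_\ell$. Finally, \eqref{eq:deriv} and \eqref{eq:theta} show that $\phi(x')\ge\phi(x)-O(\omega/t)$ and $\theta_{\ell+1}\le\omega/t$. With \eqref{eq:GN},
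\[
\langle G,N\rangle=g\langle G_{\ell+1},N\rangle\ge k\big(\phi(x)-O(\omega/t)\big).
\]
This proves the theorem, because $t\ge\log n$.\qed

\subsection{Proof of Theorem~\ref{thm:primal}}
Write $q=q^+$. Let $\chi_{uv}$ indicate that the entry $(u,v)$ lies in $\Omega^+$, and put $\xi_{uv}=(\chi_{uv}-q)/\sqrt{q(1-q)}$. These variables are independent, with mean $0$, variance $1$ and $\mathrm{Var}(\xi_{uv}^2)\le1/q$. For $1\le j\le\ell+1$ define $S_j$ on $L_{j-1}\times L_j$ by
\[
(S_j)_{uv}=(\Sigma_j)_{uv}\,\xi_{uv}/\sqrt{n_j}.
\]
Let the columns of $Z_0\in\R^{n_0\times k}$ be the standard basis vectors of the roots, and put
\[
Z_j=S_j^\top Z_{j-1},\qquad\Gamma_j=Z_jZ_j^\top,\qquad m_j=\operatorname{tr}\Gamma_j .
\]
Let $d_j\in\R^{n_j}$ be the diagonal of $\Gamma_j$.

\subsubsection{Moment Bounds}
Condition on $Z_{j-1}$, which is independent of $S_j$. Each off-diagonal entry of $\Gamma_j=S_j^\top\Gamma_{j-1}S_j$ has second moment $\|\Gamma_{j-1}\|_F^2/n_j^2$. The diagonal entries are independent, with mean $m_{j-1}/n_j$ and variance at most $(\|d_{j-1}\|^2/q+2\|\Gamma_{j-1}\|_F^2)/n_j^2$. Since $qn_j\ge\rho$,
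\begin{align*}
v_j&:=\Ex\Big\|d_j-\frac{m_{j-1}}{n_j}\one\Big\|^2=\Ex(m_j-m_{j-1})^2\le\frac{\Ex\|d_{j-1}\|^2}{\rho}+\frac{2\,\Ex\|\Gamma_{j-1}\|_F^2}{n_j},\\
\Ex\|d_j\|^2&=\frac{\Ex m_{j-1}^2}{n_j}+v_j .
\end{align*}
We have $m_{j-1}^2\le k\|\Gamma_{j-1}\|_F^2$ and $k\le n_j$, so $\Ex\|\Gamma_j\|_F^2\le3\,\Ex\|\Gamma_{j-1}\|_F^2$. Starting from $m_0=\|\Gamma_0\|_F^2=k$, we obtain
\begin{equation}\label{eq:mom}
\Ex\|\Gamma_j\|_F^2=O(k),\qquad\Ex|m_j-k|=O(\sqrt k)=O(k/\tau_\ell).
\end{equation}
The recursion now reads $\Ex\|d_j\|^2\le\Ex\|d_{j-1}\|^2/\rho+O(k^2/n_0)$, which gives $\Ex\|d_j\|^2\le k\rho^{-j}+O(k^2/n_0)$. Because $\rho^\ell\ge n$, it follows that $n_\ell v_\ell=O(k+k^2\tau_\ell/\rho)$. So the mass that started on the roots is evenly spread over $L_\ell$:
\begin{equation}\label{eq:flat}
\Ex\Big\|d_\ell-\frac{k}{n_\ell}\one\Big\|_1\le\sqrt{n_\ell v_\ell}+\Ex|m_{\ell-1}-k|=O(k/\tau_\ell).
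\end{equation}

\subsubsection{The Interpolant}
Choose $\alpha_j>0$ so that $\alpha_\ell\alpha_{\ell+1}=1$ and every square on the right of \eqref{eq:squares} vanishes at $x^*$. Then all $\alpha_j\le2$, and
\begin{equation}\label{eq:value}
\frac12\sum_{j=0}^{\ell+1}\alpha_j^2-\sum_{j=1}^\ell\sqrt{x_j^*}\,\alpha_{j-1}\alpha_j=\phi(x^*).
\end{equation}
Let $J$ have the block $\alpha_i\alpha_jZ_iZ_j^\top$ on $L_i\times L_j$, for every even $i$ and odd $j$. Define
\[
D_j=\sqrt{\frac{1-q}{qn_j}}\ \mathrm{diag}(d_{j-1})\,\Sigma_j\quad(1\le j\le\ell+1),\qquad D=\sum_{j=1}^\ell\alpha_{j-1}\alpha_jD_j .
\]
For $j\le\ell$ the rows of $\Sigma_j$ lie in the column space of $\bb_j\otimes Q$, so $D\in T$. Put
\[
R=\cP_{\Omega^+}(J-D-D_{\ell+1}),\qquad R'=\cP_{\Omega^+}(D_{\ell+1}-N),\qquad\widetilde B=\sigma E-D+J-R-R' .
\]
Then $\widetilde B=\sigma E+N$ on $\Omega^+$. We bound the nuclear norms of its parts.

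\emph{The term $R$.} At a sampled entry $(u,v)\in L_{j-1}\times L_j$ we have $\xi_{uv}=\sqrt{(1-q)/q}$. Since $Z_{j-1}Z_j^\top=\Gamma_{j-1}S_j$,
\[
(Z_{j-1}Z_j^\top-D_j)_{uv}=\sum_{u'\ne u}(\Gamma_{j-1})_{uu'}(S_j)_{u'v}.
\]
The sum on the right is independent of $\chi_{uv}$. Hence this block contributes $O(q\,\Ex\|\Gamma_{j-1}\|_F^2)$ to $\Ex\|R\|_F^2$. On a block $L_i\times L_j$ with $|i-j|\ge3$, the sample is independent of all the $Z$'s, and $\|Z_iZ_j^\top\|_F^2\le\|\Gamma_i\|_F\|\Gamma_j\|_F$. So $\Ex\|R\|_F^2=O(pk)$ by \eqref{eq:mom}. The rank of $R$ is at most $2n_\ell$, and therefore
\[
\Ex\|R\|_*=O\big(\sqrt{n_\ell pk}\big)=O\big(k\sqrt{\tau_\ell/\tau_{\ell+1}}\big)=O(k/\tau_\ell).
\]

\emph{The term $R'$.} The nuclear norm is at most the sum of the row norms. Each row of $\cP_{\Omega^+}\Sigma_{\ell+1}$ is independent of $d_\ell$ and has expected norm at most $\sqrt{qn_{\ell+1}}$. By \eqref{eq:flat},
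\[
\Ex\|R'\|_*\le\Ex\Big\|\sqrt{1-q}\,d_\ell-\sqrt{q/p}\,\frac{k}{n_\ell}\one\Big\|_1=O(k/\tau_\ell).
\]

\emph{The term $J$.} The standard inequality $\|XY^\top\|_*\le\frac12(\|X\|_F^2+\|Y\|_F^2)$ gives $\|J\|_*\le\frac12\sum_j\alpha_j^2m_j$.

\emph{The term $\sigma E-D$.} Write $D=P_1V^\top+UP_2^\top$ with $U^\top P_1=0$. Then
\[
\sigma E-D=\sigma(U-P_1/\sigma)(V-P_2/\sigma)^\top-P_1P_2^\top/\sigma .
\]
Applying the same inequality to both products gives
\[
\|\sigma E-D\|_*\le\|\sigma E\|_*-\langle E,D\rangle+\|D\|_F^2/\sigma .
\]
Here $\Ex\|D\|_F^2/\sigma=O(k/(p\sigma))=O(k/\tau_\ell)$. By \eqref{eq:F},
\[
\langle E,D_j\rangle=\sqrt{(1-q)p/q}\,\sqrt{x_j^*}\,m_{j-1}\qquad(1\le j\le\ell).
\]
The value $x_1^*=4x_1$ appears because $d_0$ is supported on the roots, where $E=2F$.

Adding the four bounds, and using \eqref{eq:mom} and \eqref{eq:value}, we get
\[
\|\widetilde B\|_*\le\|\sigma E\|_*+k\phi(x^*)+\zeta
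\]
for a random variable $\zeta\ge0$ with $\Ex\zeta=O(k/\tau_\ell)$. By Markov's inequality, $\Pr[\zeta>k\omega/4]=O(\tau_{\ell-1}^2/\tau_\ell)=o(1/t)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The quantity $\|E'\|_\Omega^2$, computed in the second block, is a sum of independent terms in $[0,16r/n^2]$ with total mean $pr'$. By Chebyshev's inequality, $\|E'\|_\Omega^2\le2pr'$ except with probability $32/|\Omega|$. We work on this event and those of Theorems~\ref{thm:dual} and \ref{thm:primal}. Together they have probability at least $1-1/t$, and they do not depend on $\lambda$ or $\delta$.

Deleting the off-diagonal blocks of $B$ increases neither $\|B\|_*$ nor $\|B-A\|_\Omega$. Hence the two diagonal blocks of a solution of \eqref{eq:reg} solve the corresponding problems for the two blocks of $A$. Write them as $\sigma E+H$ and $\sigma E'+H'$. The error is at least $\max(\|H\|_F,\|H'\|_F)$.

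\subsubsection{Part (a)}
Let $z=\|H-N\|_\Omega$. By Theorem~\ref{thm:dual},
\[
\|\sigma E+H\|_*\ge\|\sigma E\|_*+\langle\bar G,H\rangle\ge\|\sigma E\|_*+\langle G,N\rangle-2\sqrt{n_\ell}\,z-\sqrt{kp}\,\|H\|_F .
\]
By optimality, $z^2/(2\lambda)+\|\sigma E+H\|_*\le\|\widetilde B\|_*$. Theorem~\ref{thm:primal} and \eqref{eq:gap} now give
\begin{equation}\label{eq:key}
\sqrt{kp}\,\|H\|_F\ge k\omega+\frac{z^2}{2\lambda}-2\sqrt{n_\ell}\,z\ge k\omega-2\lambda n_\ell .
\end{equation}
For $\lambda\le\lambda_0$ we have $2\lambda n_\ell\le2k\sqrt{\tau_\ell}\,t^{-C}\le k\omega/2$. Since $\eps\le\sqrt{k\tau_{\ell+1}}$,
\[
\|H\|_F\ge\frac\omega2\sqrt{\frac kp}\ge\frac{\omega}{2\sqrt{\tau_{\ell+1}}}\cdot\frac{\eps}{\sqrt p}\ge t^{-C}\frac{\eps}{\sqrt p}.
\]

\subsubsection{Part (b)}
Compare the second block with $(\sigma-y)E'$, where $y=\min(\sigma,\lambda/(2p))$. This gives
\[
\sigma r'+\langle E',H'\rangle\le\|\sigma E'+H'\|_*\le\frac{y^2pr'}{\lambda}+(\sigma-y)r'\le\sigma r'-\frac{yr'}2 .
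\]
Hence $\|H'\|_F\ge y\sqrt{r'}/2\ge\min(\lambda\sqrt r/(6p),\,n\eps)$.

\subsubsection{Part (c)}
If $\delta=0$, the first block of $\widehat B$ is an interpolant of least nuclear norm, and the argument for (a) applies with $z=0$.

Let $\delta>0$. Since $A$ is strictly feasible, a Lagrange multiplier exists. So either $\widehat B=0$, and the claim is clear, or $\widehat B$ solves \eqref{eq:reg} for some $\lambda>0$. We may assume $\|H'\|_F\le n\eps\le n^2$. By optimality, some $G'\in\partial\|\sigma E'+H'\|_*$ satisfies $\lambda\langle G',X\rangle=-\sum_{\Omega}H'_{ij}X_{ij}$ for all $X$ in the second block. Then
\[
\sigma\langle G',E'\rangle=\|\sigma E'+H'\|_*-\langle G',H'\rangle\ge\sigma r'-2\|H'\|_*\ge\sigma r'/2 .
\]
Therefore $\lambda r'/2\le\|H'\|_\Omega\|E'\|_\Omega\le\delta\sqrt{2pr'}$. It follows that $\lambda\le4\delta\sqrt{p/r}\le\lambda_0$, and (a) applies.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
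We follow the plan of \cite{ZYJZ}, with two changes. The certificate does not need $\mu_1$, and the large entries of the residual are charged to the nuclear norm instead of the squared loss.

Let $U,V,T$ now belong to $A_r$. Take $\eta=1/2$ in \eqref{eq:sandwich}, so that $q^-\ge p/3$. By \cite[Theorem 4.1]{CR}, if $q^-$ exceeds a large constant times $\mu_0r\log n/n$, then $\|(q^-)^{-1}\cP_T\cP_{\Omega^-}\cP_T-\cP_T\|\le1/2$ with probability at least $1-3n^{-11}$. Thus
\begin{equation}\label{eq:rip}
\|\cP_\Omega X\|_F\ge\sqrt{p/6}\,\|X\|_F\qquad(X\in T).
\end{equation}

Run the golfing scheme from $X_0=UV^\top$, with $\nu=\mu_0r/n$ and $q_s=q^-/(K+1)$. For large $c_1$ we have $\kappa(q_s)\le1/4$. The output is $G=UV^\top+Y-X_{K+1}$, where $Y\in T^\perp$ and $\|Y\|\le1/2$. In particular $\|G\|\le2$. For $s\ge1$ we have $\|X_s\|_F\le\sqrt{2r}\,\|W_{s-1}\|\le2^{-s}\sqrt{2r}$. Since $X_s\in T$,
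\[
\|q_s^{-1}\cP_{\Theta_s}X_s\|_F^2=q_s^{-1}\langle X_s+W_s,X_s\rangle=q_s^{-1}\langle X_s-X_{s+1},X_s\rangle .
\]
Summing the norms over $s$ gives $\|G\|_F^2=O(r\log n/p)$.

Split $A-A_r=N_1+N_2$, where $N_1$ holds the entries of magnitude greater than $\sqrt p\,\eps$. There are at most $1/p$ of them, so they receive at most one draw in expectation. Also, $\|N_2\|_\Omega^2$ is a sum of independent terms in $[0,p\eps^2]$ with total mean at most $p\eps^2$. By the scalar Chernoff bound, with probability at least $1-n^{-11}$, the matrix $N_0=\cP_\Omega N_1$ has $O(\log n)$ nonzero entries, and
\[
\|N_0\|_*=O\big(\eps\sqrt{\log n}\big),\qquad\|N_2\|_\Omega^2=O(p\eps^2\log n).
\]

Let $H=B_*-A_r$ and $z=\|B_*-A\|_\Omega$. Comparing $B_*$ with $A_r+N_0$ gives
\[
\frac{z^2}{2\lambda}+\|B_*\|_*\le\frac{\|N_2\|_\Omega^2}{2\lambda}+\|A_r\|_*+\|N_0\|_* .
\]
In the other direction, the subgradient inequality gives
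\begin{align*}
\|B_*\|_*-\|A_r\|_*&\ge\langle UV^\top,H\rangle+\|\cP_{T^\perp}H\|_*\ge\langle G,H\rangle+\tfrac12\|\cP_{T^\perp}H\|_*-n^{-6}\|H\|_F,\\
|\langle G,H\rangle|&\le\|G\|_F\big(z+\|N_2\|_\Omega\big)+2\|N_0\|_* .
\end{align*}
Put $\Lambda=(p\eps^2/\lambda+r\lambda/p)\log n$, and note that $\Lambda\ge\max(\lambda,\eps\log n)$. Using $\|G\|_F\,y\le\lambda\|G\|_F^2+y^2/(4\lambda)$ for $y=z$ and for $y=\|N_2\|_\Omega$, we obtain
\[
\frac{z^2}{4\lambda}+\frac12\|\cP_{T^\perp}H\|_*\le O(\Lambda)+n^{-6}\|H\|_F .
\]
Since $z\le\lambda+z^2/(4\lambda)$, inequality \eqref{eq:rip} yields
\[
\sqrt{p/6}\,\|\cP_TH\|_F\le z+\eps+\|\cP_{T^\perp}H\|_*=O\big(\Lambda+n^{-6}\|H\|_F\big).
\]
As $p\ge1/n$, the terms in $\|H\|_F$ can be absorbed, and $\|H\|_F=O(\Lambda/\sqrt p)$.\qed

\subsection{Proof of Theorem~\ref{thm:spike}}
Let $u=\one/\sqrt n$, $v=(\one-\e_1)/\sqrt{n-1}$, $\sigma=n^3$ and $A=\sigma uv^\top+\e_1\e_1^\top$. Then $0<\eps\le1$ and $\|A_1-\sigma uv^\top\|_F\le2$. The top singular vectors of $A$ are within $O(1/\sigma)$ of $u$ and $v$, so $\mu_0,\mu_1\le2$. With probability at least $p/4\ge1/n$, the entry $(1,1)$ is sampled and the first row receives at most $2p(n-1)$ draws. We work on this event.

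Let $H=B_*-\sigma uv^\top$ and $h=\|H\|_F$. We may assume $h\le n$. Compare $B_*$ with $A-yuv^\top$, where $y=\min(\sigma,\lambda/(2p))$. Since $\|uv^\top\|_\Omega^2\le2p$, we get
\[
\sigma-h\le\|B_*\|_*\le\sigma+1-y/2 .
\]
Hence $y\le2(h+1)<\sigma$, and so $\lambda\le4p(h+1)$.

Let $w_{ij}$ be the multiplicity of $(i,j)$ in $\Omega$. By optimality, the matrix with entries $G_{ij}=w_{ij}(A-B_*)_{ij}/\lambda$ lies in $\partial\|B_*\|_*$. In particular $\|G\|\le1$, and
\begin{equation}\label{eq:signs}
H_{11}\ge1-\lambda,\qquad G_{11}H_{11}\le G_{11},\qquad G_{ij}H_{ij}\le0\ \text{ for }(i,j)\ne(1,1).
\end{equation}
As in part (c) above, $u^\top Gv\ge1-2\|H\|_*/\sigma$. Thus $\|Gv-u\|^2\le4n^{-3/2}$ and $(Gv)_1\ge1/(2\sqrt n)$. Cauchy--Schwarz over the sampled entries of the first row gives $(Gv)_1^2\le2p(1-G_{11}^2)$. Therefore
\[
G_{11}\le1-\frac1{16np}.
\]

Splitting the singular values evenly, write $B_*=XY^\top$ with $GY=X$ and $G^\top X=Y$. Let $f=(I-uu^\top)\e_1$. Then $f^\top B_*=f^\top H$ and $B_*\e_1=H\e_1$, so
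\[
2f^\top H\e_1\le\|X^\top f\|^2+\|Y^\top\e_1\|^2=f^\top HG^\top f+\e_1^\top G^\top H\e_1 .
\]
Replace $f$ by $\e_1$, using $\|f-\e_1\|=n^{-1/2}$, and apply \eqref{eq:signs}. This gives $1-\lambda\le G_{11}+2h/\sqrt n$. Since $p\le n^{-1/2}$,
\[
\frac1{16np}\le\lambda+\frac{2h}{\sqrt n}\le\frac{6(h+1)}{\sqrt n}.
\]
Hence $\|B_*-A_1\|_F\ge h-2\ge1/(96p\sqrt n)-3$, and the theorem follows because $\eps\le1$.\qed

\section{Conclusion and Future Work}
Under standard incoherence, a sample that suffices for exact completion does not make the nuclear norm estimators stable against a fixed flat residual. With the parameter of \cite{ZYJZ}, or with the constraint set at the true noise level, the error can exceed the residual by a factor $n^{1/2-\eta}$. With the best possible parameter it can still exceed it by $r^{1/2-\eta}$.

Two questions remain. For the parameter \eqref{eq:lam}, our lower bound $p^{-1/2}$ and the upper bound $\sqrt{r/p}$ differ by a factor $\sqrt r$. Also, the chain of layers relies on $UV^\top$ having larger entries than the joint incoherence condition allows. We do not know whether that condition, which is unnecessary for exact recovery, prevents a flat residual from being amplified by $p^{-1/2}$.

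\end{document}
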